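# On the Oracle Cost of Smoothed Aggregate Nearest Neighbor Queries over a Shared Pilot Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

An Aggregation Query over Nearest Neighbors (AQNN) aggregates an attribute over the objects whose expensive oracle embeddings lie near a target. The SPRinT framework of Wang et al. answers it from cheap proxy embeddings and an oracle-embedded pilot sample, whose prescribed size grows as $\varepsilon^{-2}$ for error $\varepsilon$. We determine how far the pilot can shrink when it is shared by a *smoothed workload*, that is, any distribution of queries with Gaussian noise in the target and the radius.

We assume unit-norm embeddings in a common space of dimension at least three, and we count only oracle calls. The proxy's root mean square (RMS) similarity error is at most $\delta\le1$ times the noise level. Aggregation error is RMS over the workload.

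For every dataset, we prove a lower bound on the error of the neighbor proportion and match it up to a polylogarithmic factor. On sufficiently large datasets of intrinsic dimension $\kappa>1$, and for $\varepsilon$ below a constant multiple of $\delta$, the optimal pilot size is
$$\Theta\left(\min\{(\delta/\varepsilon)^{2\kappa/(\kappa-1)},\ \delta/\varepsilon^2\}\right),$$
whatever the embedding dimension. Methods that fix the pilot in advance and read only its neighbor labels, as precision and recall do, need $\Omega(\delta/\varepsilon^2)$ calls.

## 1 Introduction

Analysts rarely ask about just one neighborhood. A clinician who wants the average heart rate of patients resembling one insomnia patient will soon want it for other patients and other radii. Wang, Amer-Yahia, Lakshmanan and Cheng [17] formalized such questions as AQNNs and suggested evaluating them in batches, with one target per group key. Their framework, SPRinT, calls an expensive oracle model on a small pilot sample. It then uses precision and recall on the pilot to tune a neighbor selection based on a cheap proxy model.

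In this setting the oracle returns an *embedding*, whereas an expensive predicate returns one bit. One call can therefore serve every query. It also reveals how the proxy erred on an object even when the proxy classified that object correctly. We quantify what this information is worth.

**Objectives and Challenges.** We seek (**O1**) a lower bound on the size of a shared pilot that holds for all algorithms, and (**O2**) an algorithm that meets it. The difficulty is that an accurate proxy misclassifies few objects, and misclassifies different ones for each query. A small pilot usually contains none of them. We must estimate the excess of false positives over false negatives without seeing either, and without assuming that proxy errors are independent, unbiased or smooth.

**Our Contributions.** All results concern mean squared error over smoothed workloads, for unit-norm embeddings and a proxy of accuracy $\delta$ (§2).

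- We prove a lower bound for every dataset, in terms of clusters of its proxy embeddings. We match it within a factor $O(\log^5(n/\delta))$, where $n$ is the dataset size (§3.2, §3.3).
- For datasets of intrinsic dimension $\kappa>1$, we determine the optimal error up to constants. The resulting exponent $2\kappa/(\kappa-1)$ *decreases* with the dimension (§3.3).
- We separate embeddings from labels. On large datasets of this kind, bringing the RMS error down to a small fixed fraction of $\delta$ takes $O(1)$ oracle calls. Label-based methods need $\Omega(1/\delta)$ (§3.3).
- We extend the upper bounds to AVG, VAR and, with a further logarithmic loss, MEDIAN, which [17] left open. These errors are weighted by neighborhood density (§3.4).

Earlier work is reviewed in §4 and open questions in §5. All proofs are in the Appendix.

## 2 Problem Studied

### 2.1 Aggregation Queries over Nearest Neighbors

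The dataset $D$ has $n\ge3$ objects. Object $i$ has a known proxy embedding $y_i$ and a hidden oracle embedding $x_i$. Both are unit vectors in $\mathbb R^d$, with $d\ge3$. As in [5], the two models share one space. An oracle call reveals one $x_i$.

A query is a pair $(q,t)\in\mathbb R^d\times\mathbb R$. Its neighbors are the objects with $\langle q,x_i\rangle\ge t$, that is, those within cosine distance $1-t/|q|$ of the target $q$. For known weights $v_i\in[-1,1]$, let
$$F_v(q,t)=\frac1n\sum_i v_i\,\mathbf 1[\langle q,x_i\rangle\ge t].$$
Taking $v\equiv1$ gives PCT, which is also the neighborhood density $\rho$. Taking $v$ to be an attribute gives SUM divided by $n$. We write $F_v^P$ for the same expression with $y_i$ in place of $x_i$.

### 2.2 Smoothed Workloads

Following the idea of smoothed analysis [16], a *smoothed workload* draws
$$(q,t)=(q_0,t_0)+\sigma(g,g').$$
Here $(q_0,t_0)$ has an arbitrary distribution, and $(g,g')$ is an independent standard Gaussian vector in $\mathbb R^{d+1}$. For example, $q_0$ may be a random patient and $t_0$ a fixed threshold. The proxy is *$\delta$-accurate*, for $0<\delta\le1$, if
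$$\frac1n\sum_i\mathbb E\langle q,x_i-y_i\rangle^2\le\sigma^2\delta^2 .$$

Dividing $(q,t)$ by $\sigma$ changes no neighborhood, so **we take $\sigma=1$ throughout**. The *isotropic workload* has $(q_0,t_0)=0$. For it, $\delta$ bounds the RMS distance between proxy and oracle embeddings.

### 2.3 Problem Statement

An algorithm knows the proxy embeddings, $\sigma$ and $\delta$. It makes at most $m\ge1$ oracle calls, possibly adaptively and at random. It then receives a query from the workload and answers without further calls. Its *risk* is its expected squared error. This is also its expected average squared error over a batch of any size drawn from the workload.

Given the proxy embeddings, let $R_m$ be the least risk for PCT that can be guaranteed over all smoothed workloads and oracle embeddings for which the proxy is $\delta$-accurate. Our problem is to determine $R_m$.

An algorithm is *label-based* if it chooses its pilot independently of the oracle embeddings, and its answer to $(q,t)$ depends on them only through the pilot's labels $\mathbf 1[\langle q,x_i\rangle\ge t]$.

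Below, $c$ and $C$ denote positive constants, absolute unless stated otherwise.

## 3 Our Solution

We explain why labels are inefficient (§3.1), give two algorithms (§3.2), state the bounds (§3.3), and turn to other aggregates (§3.4).

### 3.1 Objectives and Challenges

The proxy's error is $F_v-F_v^P=\frac1n\sum_iv_i\Delta_i$, where
$$\Delta_i(q,t)=\mathbf 1[\langle q,x_i\rangle\ge t]-\mathbf 1[\langle q,y_i\rangle\ge t].$$
Averaging $v_i\Delta_i$ over a uniform pilot gives the classical difference estimator [15, 2], whose risk is at most $\delta/m$. The bound is linear in $\delta$ because $\Delta_i$ can be $\pm1$ with probability of order $\delta$.

Spreading each correction over a window of thresholds of width $h$ reduces its second moment to $\delta^2/h$. The price is that the rapid oscillations of $\Delta_i$ in $t$ are discarded. The challenge is to show that these cancel across objects.

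### 3.2 The Soft Correction Framework

Let $\operatorname{Si}(z)=\int_0^z\frac{\sin\tau}{\tau}\,d\tau$. For $h>0$, the *soft correction* of object $i$ is
$$K_i^h(q,t)=\begin{cases}\dfrac1\pi\left[\operatorname{Si}\left(\dfrac{\langle q,x_i\rangle-t}{h}\right)-\operatorname{Si}\left(\dfrac{\langle q,y_i\rangle-t}{h}\right)\right]&\text{if }|x_i-y_i|\le h,\\[2ex]\Delta_i(q,t)&\text{otherwise.}\end{cases}$$
Set $K_i^0=\Delta_i$. Large errors are left unsmoothed because they may carry distant objects to the same place.

**Algorithm 1 (Soft-U).** Draw $I_1,\dots,I_m$ independently and uniformly from $D$, and call the oracle on them. Answer each query with
$$\widehat F_v=F_v^P+\frac1m\sum_{k=1}^m v_{I_k}K_{I_k}^h .$$

Data of uneven density need several widths and more calls in dense regions. Let $L=\lceil\log_2(n/\delta)\rceil$. For $h\in\{1,\frac12,\dots,2^{1-L}\}$, put $r_h=12h\sqrt{\ln n}$ and $W_i^h=K_i^{h/2}-K_i^h$.

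**Algorithm 2 (Soft-M).**

1. For each $h$, partition $D$ into groups as follows. Let $\beta$ run through the powers of two that are at most $n$, in decreasing order. While some remaining object has at least $\beta$ remaining objects (itself included) within proxy distance $r_h/2$, remove $\beta$ of them as a group.
2. Let $T_h$ be the union of the first $2m$ groups, or of all groups if there are fewer.
3. Let $p$ be the average of the $L+1$ uniform distributions on $D$ and on the sets $T_h$. Draw $I_1,\dots,I_m$ independently from $p$, and call the oracle on them.
4. With $Z_i=K_i^1+\sum_{h:\,i\in T_h}W_i^h$, answer each query with
$$\widehat F_v=F_v^P+\frac1m\sum_{k=1}^m\frac{v_{I_k}Z_{I_k}}{n\,p_{I_k}} .$$

**Time Complexity.** Both pilots are built in polynomial time, without knowing $v$ or the distribution of $(q_0,t_0)$. A query takes one proxy scan and $O(m)$ soft corrections for Soft-U, or $O(mL)$ for Soft-M.

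### 3.3 Theoretical Analysis

**Key insight.** Objects with close proxy embeddings can cross the query boundary together, so their errors can add up. For objects much more than $h$ apart, the oscillations discarded at width $h$ are nearly uncorrelated over the workload. Up to logarithmic factors, clusters turn out to be the only obstacle.

An *$(N,b,r)$-packing* is a family of $N$ disjoint groups of $b$ objects, each of Euclidean diameter at most $r$ in the proxy embedding. For $m\le n/2$, define
$$\Gamma_m=\sup\ N\left(\frac bn\right)^2\frac{\eta^2}{\eta+r}.$$
The supremum is over all packings with $N\ge2m$ and all $\eta\in(0,1]$ with $Nb\eta^2\le n\delta^2$. It does not involve the oracle embeddings. Taking $\eta=\delta$ with singletons, or with $2m$ arbitrary groups of size $\lfloor n/(2m)\rfloor$, gives
$$\Gamma_m\ge\frac\delta n\qquad\text{and}\qquad\Gamma_m\ge\frac{\delta^2}{24m}.\tag{1}$$

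**Theorem 1 (Lower Bound for Every Dataset).** *For any proxy embeddings and $m\le n/2$, we have $R_m\ge c\,\Gamma_m$. This holds even if the workload is known to be isotropic.*

**Theorem 2 (Upper Bound for Every Dataset).** *Let $m\le n/2$. For every smoothed workload, $\delta$-accurate proxy and weights in $[-1,1]$, Soft-M has risk at most $C\log^5(n/\delta)\,\Gamma_m$.*

On homogeneous data the logarithms disappear. Let $n_i(r)$ count the objects within proxy distance $r$ of object $i$. We say that $D$ has *intrinsic dimension $\kappa$*, with constant $A\ge1$, if
$$nr^\kappa/A\le n_i(r)\le A(1+nr^\kappa)\qquad\text{for all }i\text{ and }0<r\le1 .$$
Evenly spaced points on a $\kappa$-dimensional sphere are an example.

**Theorem 3 (Optimal Risk in Intrinsic Dimension $\kappa$).** *If $D$ has intrinsic dimension $\kappa>1$ and $m\le n/3$, then*
$$R_m=\Theta\left(\frac\delta n+\min\left\{\frac{\delta^2}{m^{1-1/\kappa}},\ \frac\delta m\right\}\right).$$
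*The constants depend only on $\kappa$ and $A$. Soft-U attains the upper bound for all weights in $[-1,1]$, with $h=m^{-1/\kappa}$ if $m\le\delta^{-\kappa}$ and $h=0$ otherwise.*

**Theorem 4 (Lower Bound for Label-Based Methods).** *For any proxy embeddings and $m\le n/2$, every label-based algorithm for PCT has risk at least $c\,\delta^2/(1+m\delta)$ on the isotropic workload, for some oracle embeddings that make the proxy $\delta$-accurate.*

**Practical Implications.** Let $D$ have intrinsic dimension $\kappa>1$, and let $C\sqrt{\delta/n}\le\varepsilon\le c\delta$, with constants depending on $\kappa$ and $A$. Theorems 3 and 4, together with the difference estimator, give the last two rows below.

| Method | Pilot size for PCT with error $\varepsilon$ |
|---|---|
| Size prescribed in [17], at constant density | $\Theta(1/\varepsilon^2)$ |
| Best label-based algorithm | $\Theta(\delta/\varepsilon^2)$ |
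| Best algorithm | $\Theta(\min\{(\delta/\varepsilon)^{2\kappa/(\kappa-1)},\ \delta/\varepsilon^2\})$ |

The first row is stated in [17] per query and with high probability. The other two are for RMS error over the workload. For $\kappa=11$, $\delta=0.01$ and $\varepsilon=0.001$, the three expressions are $10^6$, $10^4$ and about $160$, ignoring constants.

The gain requires a proxy error well below the noise level, and it requires spread-out data. If all proxy embeddings coincide, then $\Gamma_m\ge\delta/(8m)$ and labels are already optimal.

Theorem 4 covers any threshold chosen by precision, recall or F1 on the pilot. SPRinT's subroutine PQE [5] also fits a noise-width parameter to the pilot's distances, so Theorem 4 covers SPRinT when that parameter is fixed beforehand. Theorem 1 covers SPRinT without this restriction.

### 3.4 AVG, VAR and MEDIAN Queries

Let the attribute take values in $[0,1]$. The error of a reported median is the least $\lambda\ge0$ such that at most a $\frac12+\lambda$ fraction of the neighbors lies strictly on either side of it. Neighborhoods may be nearly empty, so we use the *weighted risk* $\mathbb E[\rho^2\cdot\text{error}^2]$. Empty neighborhoods contribute zero.

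**Theorem 5 (Other Aggregates).** *Let $R$ be the upper bound of Theorem 2 or 3, under that theorem's hypotheses. The same pilot gives weighted risk $O(R)$ for AVG and VAR, and $O(R\log^2n)$ for MEDIAN. Conversely, for $m\le n/2$, every $D$ extends to a dataset of $3n$ objects with a binary attribute on which every algorithm for AVG has worst-case weighted risk at least $c\,\Gamma_m(D)$.*

By (1), embedding more objects with the proxy cannot drive the worst-case AVG error to zero while the pilot size stays fixed.

## 4 Related Work

**Queries with Proxies and Oracles.** The closest work is SPRinT [17], from which we take the query class and the pilot architecture. It builds on Ding et al. [5], whose proxy quality assumption treats distance errors as independent and identically distributed. ABae [11] samples adaptively for one expensive predicate, so it pays for each query. TASTI [12] reuses oracle outputs across queries, and its analysis assumes Lipschitz losses. To our knowledge, none of these works determines the oracle cost of a shared pilot.

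**Estimating Distributions with Auxiliary Information.** The difference estimator [15], also used in prediction-powered inference [2], gives the best guarantee we know of under our assumptions, namely $\delta/m$. Chambers and Dunstan [4] use real-valued residuals under a regression model. Later work improves the control variate [8] or studies efficient inference with surrogates [10].

Smoothing the indicator inside a correction term is an established idea in multilevel Monte Carlo. Giles, Nagapetyan and Ritter [7] use it for distribution functions, and Giles [6] surveys it along with telescoping over levels. We borrow both devices. The bias analysis in [7] assumes a smooth density, whereas our data are finite and our errors adversarial. Our contribution is to control the bias through the observable proxy geometry, and to show that this is nearly optimal on every dataset.

**Projections, Discrepancy and Randomized Approximation.** Lemma 2 adapts Kaufman's Fourier method for random projections [13] to displaced points. Theorem 1 uses Bakhvalov's device of independent signs on cells that the algorithm never visits [3]. A linear analogue of Theorem 3 is randomized approximation in Sobolev norms of negative order, studied by Heinrich [9]. When all points in $\mathbb R^\kappa$ are known, the best subset approximating halfspace counts has worst-case size $\Theta(\varepsilon^{-2\kappa/(\kappa+1)})$ [1, 14]. That exponent rises to 2 with the dimension, while ours falls to 2.

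## 5 Conclusion

For smoothed workloads, the best PCT error obtainable from a shared pilot is determined, up to logarithmic factors, by the proxy's accuracy and the clusters of its embeddings. On spread-out data with an accurate proxy, reducing the pilot to neighbor labels can multiply the oracle cost by order $1/\delta$.

It remains open to close the logarithmic gap between Theorems 1 and 2, to treat unperturbed targets or exactly fixed radii, and to obtain sharp relative errors for sparse neighborhoods. We have not evaluated the algorithms experimentally.

## Appendix

### A.1 Hard Instances

In A.1 and A.2 the workload is isotropic. For a unit vector $w$ and $0<\eta\le1$, put
$$x_i^\pm=\frac{y_i\pm\eta w/2}{|y_i\pm\eta w/2|}.$$
The denominator is within $\eta/2$ of 1, so $|x_i^\pm-y_i|\le\eta$. Say that $i$ *flips* under a query if exactly one of $x_i^+,x_i^-$ is a neighbor. Let $E_w$ be the event that $|\langle q,w\rangle|\ge1$ and $|t|\le\frac12$. Fix orthonormal vectors $w_1,w_2,w_3$.

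**Lemma 1.**

(a) *For a query in $E_w$, all objects that flip do so in the same direction.*

(b) *For all $i,j$, possibly equal,*
$$\sum_{w\in\{w_1,w_2,w_3\}}\Pr[E_w\text{ holds, and }i\text{ and }j\text{ flip}]\ge\frac{c\,\eta^2}{\eta+|y_i-y_j|}.$$

(c) *$\Pr[i\text{ flips}]\le\eta$.*

*Proof.* The point $x_i^\pm$ is a neighbor exactly when
$$\langle q,y_i\rangle-t\pm\tfrac\eta2\langle q,w\rangle-t\left(|y_i\pm\eta w/2|-1\right)\ge0 .$$
On $E_w$ the last term has absolute value at most $\eta/4$. If $\langle q,w\rangle\ge1$, the left side is at least $\langle q,y_i\rangle-t+\eta/4$ for the plus sign, and at most $\langle q,y_i\rangle-t-\eta/4$ for the minus sign. If $\langle q,w\rangle\le-1$, the signs exchange roles. This proves (a). It also shows that, on $E_w$, object $i$ flips whenever $|\langle q,y_i\rangle-t|<\eta/4$.

For (b), let $V=\operatorname{span}(y_i,y_j)$. The squared projections of $w_1,w_2,w_3$ on $V$ sum to at most 2. So one of them, $w$, has squared distance at least $1/3$ from $V$. Put $M=\langle q,y_i+y_j\rangle/2$ and consider the conditions
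$$|M|\le\tfrac14,\qquad|\langle q,y_i-y_j\rangle|\le\tfrac\eta8,\qquad|t-M|\le\tfrac\eta8,\qquad|\langle q,w\rangle|\ge1 .$$
Together they imply $E_w$ and that both objects flip.

The first two conditions are independent, since $y_i+y_j\perp y_i-y_j$. Their probabilities are at least $c$ and $c\eta/(\eta+|y_i-y_j|)$. Given any $q$ satisfying them, the third has probability at least $c\eta$. Given $t$ and the projection of $q$ on $V$, the variable $\langle q,w\rangle$ is Gaussian with variance at least $1/3$. So the fourth has conditional probability at least $c$.

For (c), a flip requires $t$ to lie between $\langle q,x_i^+\rangle$ and $\langle q,x_i^-\rangle$. This interval has expected length at most $2\eta$, and $t$ is independent of $q$ with density below $\frac12$. ∎

### A.2 Proofs of Theorems 1 and 4

In both proofs we draw the oracle embeddings at random and bound the average risk. We may therefore fix the algorithm's random choices.

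**Theorem 1.** Fix a packing and a value $\eta$ allowed in the definition of $\Gamma_m$. Sum Lemma 1(b) over the $b^2$ ordered pairs in a group $Q$. This gives a direction $w_Q\in\{w_1,w_2,w_3\}$ with
$$\mathbb E\left[\mathbf 1_{E_{w_Q}}\cdot(\text{number of flips in }Q)^2\right]\ge\frac{c\,b^2\eta^2}{\eta+r}.$$
Give each group an independent uniform sign $\xi_Q$. For $i\in Q$, set $x_i=x_i^{\xi_Q}$, using the direction $w_Q$. Set $x_i=y_i$ outside the packing. The proxy is $\delta$-accurate because $Nb\eta^2\le n\delta^2$.

Condition on the oracle calls and their answers. At least $N-m\ge N/2$ groups received no call, and their signs remain independent and uniform. For each query, the conditional variance of PCT is the sum of these groups' variances. By Lemma 1(a), on $E_{w_Q}$ the variance of group $Q$ is its squared number of flips divided by $4n^2$.

The conditional mean squared error is at least the conditional variance, and the query is independent of the calls. Hence the risk is at least $cN(b/n)^2\eta^2/(\eta+r)$. ∎

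**Theorem 4.** The pilot is now a fixed set. Take $\eta=\delta$, choose $w$ uniformly from $\{w_1,w_2,w_3\}$, and reveal it. Draw $\theta$ uniformly from $[0,1]$. Independently given $\theta$, set each $x_i$ to $x_i^+$ with probability $\theta$ and to $x_i^-$ otherwise.

Fix $w$ and a query in $E_w$. Suppose that $k$ pilot objects and $\phi n$ other objects flip. The labels reveal only the signs of those $k$ pilot objects. With a uniform prior and $k$ Bernoulli observations, the expected posterior variance of $\theta$ is $1/(6(k+2))$.

By Lemma 1(a), the expectation of PCT given $\theta$ and the labels is a known quantity plus or minus $\phi\theta$. So the mean squared error on this query is at least $\phi^2/(6(k+2))$.

Lemma 1(b) with $i=j$, together with $m\le n/2$, gives $\mathbb E[\phi\mathbf 1_{E_w}]\ge c\delta$. Lemma 1(c) gives $\mathbb Ek\le m\delta$. By Cauchy–Schwarz, the risk is at least
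$$\frac{(\mathbb E[\phi\mathbf 1_{E_w}])^2}{6(\mathbb Ek+2)}\ge\frac{c\,\delta^2}{1+m\delta}.\qquad∎$$

### A.3 Decorrelation

Fix a smoothed workload. Put $u_i=x_i-y_i$ and
$$\nu_i^2=\mathbb E\langle q,u_i\rangle^2=\mathbb E\langle q_0,u_i\rangle^2+|u_i|^2 .$$
Then $\nu_i\ge|u_i|$, $\sum_i\nu_i^2\le n\delta^2$ and $\sum_i\nu_i\le n\delta$.

We use the Hilbert norm $\|f\|^2=\mathbb E_q\int_{\mathbb R}f(q,t)^2\,dt$. Given $q$, the threshold $t$ has density at most 1. So the risk is at most $\mathbb E\|\widehat F_v-F_v\|^2$, which is the variance plus the squared bias in this norm.

We have $\|\Delta_i\|^2=\mathbb E|\langle q,u_i\rangle|\le\nu_i$. The Fourier transform of $\Delta_i$ in $t$ is
$$\widetilde\Delta_i(q,\omega)=\int_{\langle q,y_i\rangle}^{\langle q,x_i\rangle}e^{\mathrm i\omega t}dt=\langle q,u_i\rangle\int_0^1e^{\mathrm i\omega\langle q,\,y_i+\lambda u_i\rangle}d\lambda .\tag{2}$$
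Thus $|\widetilde\Delta_i|\le\min\{|\langle q,u_i\rangle|,\,2/|\omega|\}$.

If $|u_i|\le h$, then $K_i^h$ is the convolution of $\Delta_i$ with $\sin(t/h)/(\pi t)$. Its transform is $\widetilde\Delta_i$ restricted to $|\omega|\le1/h$, so Parseval's identity gives $\|K_i^h\|^2\le\nu_i^2/(\pi h)$. If $|u_i|>h$, then $\|K_i^h\|^2\le\nu_i\le\nu_i^2/h$. In both cases,
$$\|K_i^h\|^2\le\nu_i^2/h.\tag{3}$$

Call $f_i$ an *$h$-fine part* of $\Delta_i$ if its transform is $\widetilde\Delta_i$ restricted to a symmetric subset of $\{|\omega|>1/h\}$. The subset must not depend on $q$, and must be empty when $|u_i|>h$. Both $\Delta_i-K_i^h$ and $W_i^h$ are $h$-fine parts.

**Lemma 2.** *Let $f_i,f_j$ be $h$-fine parts of $\Delta_i,\Delta_j$. Then $\|f_i\|^2\le\min\{\nu_i,2h\}$. If $\zeta=|y_i-y_j|>0$, then*
$$|\langle f_i,f_j\rangle|\le C\,\frac{\nu_i^2+\nu_j^2}{\zeta}\exp\left(-\frac{\zeta^2}{16h^2}\right).$$

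*Proof.* By Parseval's identity, $\|f_i\|^2\le\|\Delta_i\|^2\le\nu_i$ and $\|f_i\|^2\le\frac1\pi\int_{1/h}^\infty4\omega^{-2}d\omega\le2h$.

For the second claim we may assume $|u_i|,|u_j|\le h$. Suppose first that $\zeta\le2(|u_i|+|u_j|)$. Then the exponential is at least $1/e$, and $\zeta\le2(\nu_i+\nu_j)$. The claim follows from
$$|\langle f_i,f_j\rangle|\le\frac{\nu_i+\nu_j}2\le\frac{(\nu_i+\nu_j)^2}\zeta .$$

Otherwise, every vector $z=y_i-y_j+\lambda u_i-\lambda'u_j$ with $\lambda,\lambda'\in[0,1]$ has $|z|\ge\zeta/2$. Put $\alpha=\omega^2|z|^2$. Differentiating the Gaussian characteristic function twice gives, with brackets extended bilinearly,
$$\mathbb E\left[\langle q,u_i\rangle\langle q,u_j\rangle e^{\mathrm i\omega\langle q,z\rangle}\,\middle|\,q_0\right]=\Big(\langle u_i,u_j\rangle+\langle q_0+\mathrm i\omega z,u_i\rangle\langle q_0+\mathrm i\omega z,u_j\rangle\Big)e^{\mathrm i\omega\langle q_0,z\rangle-\alpha/2}.$$
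Also $|\langle q_0+\mathrm i\omega z,u\rangle|^2\le(1+\alpha)(\langle q_0,u\rangle^2+|u|^2)$. By Cauchy–Schwarz over $q_0$, the unconditional expectation has modulus at most
$$\nu_i\nu_j(2+\alpha)e^{-\alpha/2}\le3\nu_i\nu_je^{-\alpha/4}\le3\nu_i\nu_je^{-\omega^2\zeta^2/16}.$$
Integrating over $\lambda$ and $\lambda'$ as in (2), the same bound holds for $|\mathbb E[\widetilde\Delta_i\overline{\widetilde\Delta_j}]|$. Parseval's identity now gives
$$|\langle f_i,f_j\rangle|\le\frac{3\nu_i\nu_j}\pi\int_{1/h}^\infty e^{-\omega^2\zeta^2/16}d\omega\le\frac{6\nu_i\nu_j}{\sqrt\pi\,\zeta}\,e^{-\zeta^2/(16h^2)}.\qquad∎$$

### A.4 Proof of Theorem 2

Write $\Gamma=\Gamma_m$. By (3) and Lemma 2, $\|W_i^h\|^2\le C\min\{h,\nu_i^2/h\}$.

*A packing inequality.* Suppose an $(N,\beta,r_h)$-packing exists with $N\ge2m$. Let $U$ be any set of at most $4N\beta$ objects. The value $\eta=\min\{h,\delta\sqrt{n/(N\beta)}\}$ is allowed in the definition of $\Gamma$, and $\eta+r_h\le13h\sqrt{\ln n}$. Hence
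$$\frac\beta{n^2}\sum_{i\in U}\|W_i^h\|^2\le\frac{C\beta}{n^2}\min\left\{N\beta h,\frac{n\delta^2}h\right\}=\frac{CN\beta^2\eta^2}{n^2h}\le C\sqrt L\,\Gamma .\tag{4}$$

*Variance.* Put $b_h=\max\{1,\lfloor|T_h|/(4m)\rfloor\}$, so that $|T_h|\le8mb_h$. A $(2m,b_h,r_h)$-packing exists. If $b_h=1$, use singletons. Otherwise cut the at most $2m$ groups of $T_h$ into pieces of size $b_h$. At most $2mb_h\le|T_h|/2$ objects are left over, so there are at least $2m$ pieces.

We have $1/p_i\le(L+1)n$ for all $i$, and $1/p_i\le(L+1)|T_h|$ for $i\in T_h$. Each $Z_i$ has at most $L+1$ terms. So the variance is at most
$$\frac1{mn^2}\sum_i\frac{\|Z_i\|^2}{p_i}\le(L+1)^2\left(\frac1{mn}\sum_i\|K_i^1\|^2+\sum_h\frac{8b_h}{n^2}\sum_{i\in T_h}\|W_i^h\|^2\right).$$
By (3), (1) and (4), this is at most $CL^{7/2}\Gamma$.

*Bias.* Telescoping gives
$$\Delta_i-Z_i=\left(\Delta_i-K_i^{2^{-L}}\right)+\sum_{h:\,i\notin T_h}W_i^h .$$
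By Lemma 2 and (1), the first term has squared norm at most $2\delta/n\le2\Gamma$. The same bound holds for its $v$-weighted average over $i$.

Fix $h$ and $\beta$. Let $U$ be the union of the groups of size $\beta$ outside $T_h$, and suppose it is nonempty. The first $2m$ groups have size at least $\beta$. Trimming them to size $\beta$ and adding the groups of $U$ gives a $(2m+|U|/\beta,\beta,r_h)$-packing. So (4) applies to $U$. Expand $\|\frac1n\sum_{i\in U}v_iW_i^h\|^2$ over pairs of objects.

- When stage $\beta$ began, no remaining object had $2\beta$ remaining objects within distance $r_h/2$. So pairs within that distance contribute at most $\frac{2\beta}{n^2}\sum_{i\in U}\|W_i^h\|^2\le C\sqrt L\,\Gamma$.
- The other pairs have $\zeta>6h\sqrt{\ln n}$. The exponential in Lemma 2 is then at most $n^{-2}$, and $1/\zeta\le1/h\le n/\delta$. These pairs contribute at most $C\delta/n\le C\Gamma$.

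There are $O(L^2)$ choices of $(h,\beta)$. By the triangle inequality, the squared bias is at most $CL^{9/2}\Gamma$. ∎

### A.5 Proof of Theorem 3

Here constants may depend on $\kappa$ and $A$.

*Upper bound.* For $h=0$, Soft-U is unbiased and has variance at most $\frac1{mn}\sum_i\nu_i\le\delta/m$.

For $h>0$, its variance is at most $\delta^2/(hm)$ by (3). Its squared bias is at most $n^{-2}\sum_{i,j}|\langle f_i,f_j\rangle|$, where $f_i=\Delta_i-K_i^h$.

Put $r_0=n^{-1/\kappa}$ and $\zeta_{ij}=|y_i-y_j|$. Each object has at most $2A$ objects within distance $r_0$. Since $|\langle f_i,f_j\rangle|\le(\nu_i+\nu_j)/2$, such pairs contribute at most $2A\delta/n$.

For every $r\ge r_0$ we have $n_i(2r)\le Cnr^\kappa$. Summing over dyadic shells and using $\kappa>1$,
$$\sum_{j:\,\zeta_{ij}>r_0}\frac{e^{-\zeta_{ij}^2/(16h^2)}}{\zeta_{ij}}\le Cn\sum_{r=r_0,2r_0,4r_0,\dots}r^{\kappa-1}e^{-r^2/(16h^2)}\le Cnh^{\kappa-1}.$$
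By Lemma 2, the remaining pairs contribute at most $C\delta^2h^{\kappa-1}$. With $h=m^{-1/\kappa}$, the risk is at most $C(\delta/n+\delta^2m^{1/\kappa-1})$. Finally, $\delta^2m^{1/\kappa-1}\le\delta/m$ exactly when $m\le\delta^{-\kappa}$.

*Lower bound.* Put $r=(A/m)^{1/\kappa}$. We partition $D$ into at most $m$ cells of diameter at most $4r$. If $r>1$, one cell suffices. Otherwise take a maximal set of centers in $D$ with pairwise distances above $2r$. Their $r$-balls are disjoint and each holds at least $n/m$ objects, so there are at most $m$ centers. Assign each object to a nearest center.

Cut the cells into groups of size $b=\lfloor n/(3m)\rfloor\ge n/(6m)$. At most $n/3$ objects are left over, so we obtain a $(2m,b,4r)$-packing. Taking $\eta=\delta$ gives
$$\Gamma_m\ge\frac{\delta^2}{18m(\delta+4r)}.$$
Theorem 1 and (1) complete the proof. ∎

### A.6 Proof of Theorem 5

Let $a_i\in[0,1]$ be the attribute, and let $e(v)=\widehat F_v-F_v$. For either algorithm, $e$ is linear in $v$, and $\mathbb E\,e(v)^2\le R$ whenever all $|v_i|\le1$.

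*AVG and VAR.* Report the $z\in[0,1]$ that minimizes $|\widehat F_a-z\widehat F_1|$. For every $z\in[0,1]$, this objective is within $|e(a)|+|e(1)|$ of $\rho\,|\mathrm{AVG}-z|$. So the minimizer satisfies
$$\rho\,|\mathrm{AVG}-z|\le2(|e(a)|+|e(1)|).$$
Estimate the mean of $a^2$ in the same way, and subtract $z^2$ to estimate VAR. Squaring is 2-Lipschitz on $[0,1]$, so both weighted risks are $O(R)$.

*MEDIAN.* Sort the objects by attribute, and form the $\ell=\lceil\log_2n\rceil+1$ levels of dyadic blocks. Give the blocks $J$ of one level independent random signs, and use these as weights. Linearity gives $\sum_J\mathbb E\,e(\mathbf 1_J)^2\le R$.

Each prefix is a disjoint union of at most $\ell$ blocks. By Cauchy–Schwarz, the largest absolute prefix error $e^*$ satisfies $\mathbb E(e^*)^2\le\ell^2R$.

Report the value of the first object whose estimated prefix mass reaches $\widehat F_1/2$, or of the last object if none does. The true neighbor mass strictly on either side of it is at most $\rho/2+3e^*/2$. So $\rho$ times the error is at most $3e^*/2$.

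*Lower bound for AVG.* Give the objects of $D$ value 1. For each $i$, add two objects of value 0 whose proxy and oracle embeddings coincide, at $y_i$ and at $-y_i$. Let $\rho_0$ and $\rho_1$ be the fractions of the $3n$ objects that are neighbors with value 0 and with value 1. The fraction $\rho_0$ is known.

For $t\le0$, at least one of $\pm y_i$ is a neighbor. Hence $\rho_0\ge\frac13\ge\rho_1$ and $\mathrm{AVG}\le\frac12$. An estimate $z$ of AVG, clipped to $[0,\frac12]$, gives the estimate $\rho_0z/(1-z)$ of $\rho_1$, with error at most $4\rho\,|z-\mathrm{AVG}|$. Moreover, $3\rho_1$ is PCT on $D$.

The map $(q,t)\mapsto(-q,-t)$ preserves the isotropic workload and almost surely complements all labels. So queries with $t\le0$ carry half of the conditional variance in the proof of Theorem 1. That proof therefore gives weighted risk at least $c\,\Gamma_m(D)$. ∎
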